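# Finite-Sample Bounds for Kernel Density Estimators, without Characteristic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Ushakov used characteristic functions to bound the integrated and the maximal mean squared error of a kernel density estimator, for every sample size, by the total variation of the density or of one of its derivatives. This note gives a short proof by calculus alone. Their main bound follows from Taylor's formula, one integration by parts, and the fact that a parabolic arch lying under a density has area at most one. The same method gives all five of their theorems for conventional kernels, each with a smaller constant. For densities of bounded variation it also removes the logarithmic factor from their rate.

**Key words:** *bounded variation, density estimation, finite-sample bounds, Landau-type inequalities, max-MSE, MISE*

## 1. Introduction

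Consider a kernel estimator $p_n$ of a density $p$, with sample size $n$ and bandwidth $h$, whose kernel $K$ is a probability density with mean zero and variance $\mu_2$. Hjort and Ushakov (1999), cited below as HU, prove that if $p''$ has finite total variation $V_2$, and $h=h_0n^{-1/5}$, then
$$
{\rm MISE}(p_n)\le\Bigl\{\frac{3}{10\pi}\,\mu_2^2V_2^{5/3}h_0^4+\frac1{h_0}\int K^2\,dx\Bigr\}\,n^{-4/5}
\quad\text{for every } n. \tag{1.1}
$$
This is their Theorem 1. We take it as their main theorem, since their MISE bandwidth rule and their sample size guarantee rest on it. Their Theorems 2–5 are companion bounds for other degrees of smoothness and for the maximal mean squared error. All five are proved here, with the same numbering. Their Theorems 6–11 concern a different estimator, based on the sinc kernel, and are not reproved.

HU work in the frequency domain, and rely on an inequality of Ushakov and Ushakov (1999) for the decay of characteristic functions. We know of no other earlier proof. Here we start from the textbook bias and variance bounds, for which see Tsybakov (2009, Section 1.2) or Kabgani and Lotfian (2026, Theorem 3.6). It then remains to bound a derivative of $p$ by $V_2$, with a good enough constant.

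Such bounds belong to the family of Landau (1913) and Hadamard (1914), and expanding at two symmetric points is the classical device for proving them. Comparison of a density with a triangle, as in Lemma 4, has a precedent in Devroye and Györfi (1985, Chapter 5). No priority is claimed for these devices. The contribution is to show that they give the results of HU at full strength in a few lines.

Section 2 contains the lemmas, Section 3 the five bounds, and Section 4 some comments. The proof of (1.1) consists of Lemmas 1–3 and one further display. No outside result beyond standard real analysis is used.

## 2. Auxiliary results, via Taylor's formula and reflection

The data $X_1,\dots,X_n$ are drawn independently from $p$, and
$$
p_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-1}K(x/h).
$$
Write $R(g)=\int g^2\,dx$ and $\|g\|_\infty=\sup_x|g(x)|$. The kernel $K$ is a probability density with $R(K)<\infty$, and $\mu_k=\int|u|^kK(u)\,du$ is taken to be finite wherever it appears. With the bias
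$$
b(x)={\rm E}\,p_n(x)-p(x)=\int\{p(x-hu)-p(x)\}K(u)\,du,
$$
we have ${\rm MSE}(p_n(x))=b^2(x)+{\rm Var}\,p_n(x)$, and ${\rm MISE}(p_n)$ is the integral of this over $x$.

Let $V_m$ be the total variation of $p^{(m)}$ on the real line, where $p^{(0)}=p$. For $m\ge1$, the condition $V_m<\infty$ will mean that $p^{(m-1)}$ is locally absolutely continuous, with a derivative that has a version $p^{(m)}$ of bounded variation. This covers the assumption in HU that $p^{(m)}$ exists everywhere and has bounded variation, for then $p^{(m)}$ is bounded and $p^{(m-1)}$ is Lipschitz.

**Lemma 1.** *For every density $p$,*
$$
\int{\rm Var}\,p_n(x)\,dx\le\frac{R(K)}{nh},\qquad
{\rm Var}\,p_n(x)\le\frac{\|p\|_\infty R(K)}{nh}. \tag{2.1}
$$
*Let $k=1$, or let $k=2$ and $K$ have mean zero. If $p^{(k-1)}$ is locally absolutely continuous, then*
$$
R(b)\le\Bigl(\frac{\mu_kh^k}{k}\Bigr)^2R(p^{(k)}),\qquad
\|b\|_\infty\le\frac{\mu_kh^k}{k}\,\|p^{(k)}\|_\infty. \tag{2.2}
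$$

**Proof.** We have ${\rm Var}\,p_n(x)\le n^{-1}\int K_h^2(x-y)p(y)\,dy$ and $R(K_h)=R(K)/h$, which gives (2.1). By Taylor's formula, in which the linear term integrates to zero when $k=2$,
$$
b(x)=\int\!\!\int_0^1(-hu)^k(1-t)^{k-1}\,p^{(k)}(x-thu)\,dt\,K(u)\,du .
$$
Thus $b$ is a mixture of translates of $p^{(k)}$, with total absolute weight $\mu_kh^k/k$. The triangle inequality for integrals, in $L_2$ and in the supremum norm, gives (2.2). ∎

**Lemma 2.** *If $m\ge0$ and $V_m<\infty$, then $p^{(m)}$ tends to zero at $\pm\infty$, and*
$$
|p^{(m)}(y)-p^{(m)}(x)|\le\tfrac12V_m\quad\text{for all } x,y.
$$

**Proof.** The function $g=p^{(m)}$ has bounded variation, so it has limits at $\pm\infty$. A limit $c\ne0$ would give $p(x)\sim cx^m/m!$ in that direction, contradicting integrability. Hence, for $x<y$,
$$
V_m\ge|g(x)|+|g(y)-g(x)|+|g(y)|\ge2|g(y)-g(x)|. \qquad ∎
$$

Note that $V_m>0$, since a density cannot be a polynomial. The next lemma is the key step.

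**Lemma 3.** *If $V_2<\infty$, then $\|p'\|_\infty\le\frac14\,3^{1/3}\,V_2^{2/3}$.*

**Proof.** By translation it is enough to bound $s=|p'(0)|$. Put $w=V_2/2$ and $q(x)=p(x)-p(-x)$. Then $q(0)=0$, $|q'(0)|=2s$, and $|q''(x)|=|p''(x)-p''(-x)|\le w$ by Lemma 2. So, for $x\ge0$,
$$
p(x)+p(-x)\ \ge\ |q(x)|\ \ge\ 2sx-\tfrac12wx^2. \tag{2.3}
$$
The left side has integral one over $[0,\infty)$. The right side is a parabolic arch over $[0,4s/w]$, with area $16s^3/(3w^2)$. Therefore $s^3\le3w^2/16=3V_2^2/64$. ∎

The even reflection gives the two neighbouring cases, which are needed only for Theorems 2 and 3.

**Lemma 4.** *If $V_1<\infty$, then $\|p\|_\infty^2\le V_1/4$. If $V_3<\infty$, then $\|p''\|_\infty^4\le3V_3^3/256$.*

**Proof.** Let $m=1$ or $m=3$. Again it is enough to bound $s=|p^{(m-1)}(0)|$. Put $w=V_m/2$ and $q(x)=p(x)+p(-x)$. Then $q\ge0$, $\int_0^\infty q\,dx=1$, $|q^{(m-1)}(0)|=2s$, and $|q^{(m)}|\le w$ by Lemma 2.

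For $m=1$ we get $q(x)\ge2s-wx$ for $x\ge0$. This triangle has area $2s^2/w$, so $s^2\le w/2=V_1/4$.

For $m=3$ we have $q'(0)=0$, so $|q'|$ lies above the arch in (2.3). In particular $q$ is monotone on $[0,\ell]$, where $\ell=4s/w$. Since $q\ge0$, integration by parts shows that $\int_0^\ell q\,dx$ is at least $\int_0^\ell(\ell-x)|q'|\,dx$ if $q$ increases, and at least $\int_0^\ell x|q'|\,dx$ if $q$ decreases. The arch is symmetric about $\ell/2$, so in both cases
$$
1\ge\frac\ell2\cdot\frac{16s^3}{3w^2}=\frac{256\,s^4}{3V_3^3}. \qquad ∎
$$

## 3. Bounds for estimators with conventional kernels

Each result below holds for all $n\ge1$ and all $h>0$. We begin with the integrated error for smooth densities.

**Theorem 1.** *If $V_2<\infty$ and $K$ has mean zero, then*
$$
{\rm MISE}(p_n)\le\frac{3^{1/3}}{16}\,\mu_2^2V_2^{5/3}h^4+\frac{R(K)}{nh}.
$$

**Proof.** Integrate by parts in the Stieltjes sense. The boundary terms vanish, because $p'$ is bounded and $p''$ tends to zero at $\pm\infty$. By Lemma 3,
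$$
R(p'')=-\int p'\,dp''\le\|p'\|_\infty V_2\le\tfrac14\,3^{1/3}\,V_2^{5/3}.
$$
Insert this in Lemma 1, with $k=2$. ∎

Since $3^{1/3}/16<0.091<3/(10\pi)$, the choice $h=h_0n^{-1/5}$ gives (1.1).

**Corollary.** *Under the same assumptions, the bandwidth $h=\{4R(K)/(3^{1/3}\mu_2^2)\}^{1/5}V_2^{-1/3}n^{-1/5}$ gives*
$$
{\rm MISE}(p_n)\le\frac54\Bigl(\frac{3^{1/3}}4\Bigr)^{1/5}\{\mu_2^2R^4(K)\}^{1/5}\,V_2^{1/3}\,n^{-4/5}.
$$

**Theorem 2.** *If $V_1<\infty$, then*
$$
{\rm MISE}(p_n)\le\tfrac14\,\mu_1^2V_1^{3/2}h^2+\frac{R(K)}{nh}.
$$

**Proof.** Put $c=\|p\|_\infty/2$, so that $|p-c|\le c$. Integration by parts and Lemma 4 give
$$
R(p')=-\int(p-c)\,dp'\le cV_1\le\tfrac14V_1^{3/2}.
$$
Now use Lemma 1 with $k=1$. ∎

Theorem 2 of HU is the case $h=h_0n^{-1/3}$, with the larger constant $4/(3\pi)$ in place of $1/4$. We turn to the maximal error.

**Theorem 3.** *If $V_3<\infty$, $p\le a$, and $K$ has mean zero, then*
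$$
\sup_x{\rm MSE}(p_n(x))\le\frac{\sqrt3}{64}\,\mu_2^2V_3^{3/2}h^4+\frac{aR(K)}{nh}.
$$

**Proof.** Use Lemma 1 with $k=2$, and the bound for $\|p''\|_\infty$ in Lemma 4. ∎

**Theorem 4.** *If $V_2<\infty$ and $p\le a$, then*
$$
\sup_x{\rm MSE}(p_n(x))\le\frac{3^{2/3}}{16}\,\mu_1^2V_2^{4/3}h^2+\frac{aR(K)}{nh}.
$$

**Proof.** Use Lemma 1 with $k=1$, and Lemma 3. ∎

Theorems 3 and 4 of HU take $h=h_0n^{-1/5}$ and $h=h_0n^{-1/3}$ respectively. Their constants in the bias terms are $4/(9\pi^2)>0.045$ and $9/(4\pi^2)>0.22$, whereas ours are below $0.028$ and $0.14$. In the variance terms they have $2A(K)$ in place of $R(K)$, where $A(K)=(2\pi)^{-1}\int|\varphi|\,dt$ and $\varphi$ is the characteristic function of $K$. As $|\varphi|\le1$, Parseval's identity gives $R(K)\le A(K)$, and both theorems follow. This comparison of notation is the only place in these proofs where a Fourier transform occurs. The corollaries to Theorems 1–4 in HU minimise their bounds over $h$, so they follow as well.

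The zero mean in Theorem 3 is missing from the statement in HU, but their proof uses it, and it is necessary. If $K$ has mean $\nu\ne0$, then $b(x)=-\nu hp'(x)+O(h^2)$. With $h=h_0n^{-1/5}$ the maximal error is then at least of order $n^{-2/5}$.

The last result allows the density to have jumps.

**Theorem 5.** *If $V_0<\infty$, then*
$$
{\rm MISE}(p_n)\le\tfrac12\,\mu_1V_0^2h+\frac{R(K)}{nh}.
$$

**Proof.** For $t>0$, cutting the line into intervals of length $t$ gives the familiar estimate
$$
\int|p(x+t)-p(x)|\,dx=\int_0^t\sum_{j\in\mathbb Z}|p(x+jt+t)-p(x+jt)|\,dx\le tV_0 .
$$
By Lemma 2, $|p(x+t)-p(x)|\le V_0/2$. Jensen's inequality therefore gives
$$
R(b)\le\int\!\!\int\{p(x-hu)-p(x)\}^2\,dx\,K(u)\,du\le\int\tfrac12V_0^2h|u|K(u)\,du=\tfrac12\mu_1V_0^2h .
$$
Add the variance bound (2.1). ∎

Theorem 5 of HU takes $h=h_0/(\sqrt n\log n)$ and $n\ge16$, and bounds the MISE by
$$
\frac{\log^2n}{\sqrt n}\,\frac{4\sqrt2}{\pi}\max\{\mu_1^{1/2},\mu_1\}\max\{V_0^{3/2},V_0^2\}\max\{h_0^{1/2},h_0\}+\frac{R(K)\log n}{h_0\sqrt n}.
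$$
At this bandwidth our second term equals theirs. Our first term is $\mu_1V_0^2h_0/(2\sqrt n\log n)$, which is smaller than theirs by a factor of more than $\log^3n$. Their corollary for unimodal densities bounded by $a$ follows in the same way, from $V_0\le2a$. A better bandwidth removes the logarithms altogether.

**Corollary.** *If $V_0<\infty$ and $h=V_0^{-1}\{2R(K)/(\mu_1n)\}^{1/2}$, then*
$$
{\rm MISE}(p_n)\le V_0\{2\mu_1R(K)\}^{1/2}\,n^{-1/2}.
$$

## 4. Discussion

*4.1. What has been simplified.* The proof of (1.1) in HU uses the moments of the empirical characteristic function, the Plancherel formula for the MISE, an estimate of $1-\varphi$, the decay inequality from a separate report, and a split frequency integral. Theorems 3 and 4 there also need a variance estimate by double Fourier integrals. Theorem 5 needs a Hölder exponent depending on $n$, followed by several logarithmic estimates. None of these steps is required above.

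*4.2. The role of the reflection.* Lemma 2 bounds differences of $p''$ by $V_2/2$, and the reflection makes exactly such a difference appear. A one-sided expansion, using only $|p''|\le V_2/2$, would double the constant in Lemma 3 and would not give (1.1). The inequality $R(p')\le V_1^{3/2}/4$ in the proof of Theorem 2 is an equality for the triangular density $\max\{1-|x|,0\}$. We do not claim that the other constants are the best possible.

*4.3. The sinc kernel.* The variance bounds (2.1) use only square integrability of the kernel, so they also hold for $K(x)=\sin x/(\pi x)$, with $R(K)=1/\pi$. The bias of that estimator is the high-frequency part of $p$, and for it the Fourier treatment in HU and in Glad, Hjort and Ushakov (2007) remains the natural one.

For densities of bounded variation, Section 5.4 of HU contrasts the rate $n^{-1/2}$ of the sinc estimator with $n^{-1/2}\log^2n$ for conventional estimators. The corollary to Theorem 5 shows that this gap is not real, since every conventional kernel with $\mu_1<\infty$ also achieves $n^{-1/2}$. This agrees with the asymptotic theory for discontinuous densities in van Eeden (1985).
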